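# The Cost of Cross-Epoch Correction in Convex SGD: Shared Leave-One-Out Estimation and a Nearly Matching Lower Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** One backward pass through an SGD run differentiates a validation score with respect to the weights of all $n$ training samples. After $T>1$ epochs, this derivative can be far from the effect of deleting a sample. The accumulative estimator ACC-SGD-IE of Shi et al. restores the missing cross-epoch interaction, but takes one pass per sample. We study the cost of this correction on *convex runs*, whose sample Hessians are positive semidefinite and whose step sizes are at most the inverse batch curvature.

We give a randomized algorithm that replaces the recorded gradients by corrected gradients in $\widetilde O(T/\varepsilon^2)$ passes. The ordinary backward pass then returns all $n$ ACC-SGD-IE scores for any unit query, each within $\varepsilon$ times that sample's peak ACC-SGD-IE displacement. No assumption is made on dimension, rank, conditioning or sample order. Conversely, if $T\gtrsim\log^2(nT)$, every algorithm that uses losses, gradients and Hessian–vector products needs $\Omega(\min\{n,T\}/\log^4(nT))$ passes on some convex run of polynomial dimension, even for one query and $\varepsilon=1/10$.

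The upper bound describes actual retraining for least squares, and for logistic regression with independent unit-norm features of effective dimension much larger than $T^4\log(nT)$. It extends to non-convex runs with a cost factor that depends on their stability.

## I. Introduction

Data cleansing, data selection and model auditing all ask what training would have produced without a given sample. *Leave-one-out (LOO) influence* is the resulting change in the parameters or in a validation score. These applications compare samples with one another, so they need the influence of the whole training set.

Influence functions [2] approximate this change at a minimizer. The SGD-Influence Estimator (SGD-IE) of Hara et al. [3] and the metagradient method MAGIC [4] differentiate the training run itself. Their main attraction is that a single backward pass scores every sample.

A derivative, however, can miss a deletion entirely. Take orthonormal features, losses $\frac12(x_k^\top\theta-1)^2$, zero initialization, and batch size and step size one. Deleting any sample moves the final model by a unit vector. From the second epoch on, the derivative with respect to every sample weight is zero.

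Shi et al. [1] call this discrepancy *cross-epoch bias*. Their estimator, ACC-SGD-IE, corrects it by propagating each sample's displacement without that sample's own curvature, and is exact for quadratic losses. Each sample now has its own propagation operator, so the shared backward pass is lost and the cost rises from one pass to $n$. They identify scalability as the main direction for future work.

We ask three questions. *Can the samples share the work of the correction? When does the shared estimate agree with retraining? How much of the extra cost is unavoidable?* Our contributions are as follows.

- ❶ ***Shared accumulative estimator.*** On every convex run, $\widetilde O(T/\varepsilon^2)$ passes produce corrected gradients. With them, the SGD-IE recursion reproduces every ACC-SGD-IE displacement to within $\varepsilon$ times its peak norm. Each later query costs one backward pass. The result extends to non-convex runs under a stability assumption (Theorem V.1).

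- ❷ ***Agreement with retraining.*** On convex runs, the guarantee holds for the true LOO displacements of least squares with arbitrary data. It also holds for logistic regression with independent unit-norm features of effective dimension $r$, with an extra relative error $\widetilde O(T^2/\sqrt r)$ when this is small (Theorem V.3).

- ❸ ***A nearly matching lower bound.*** For $T\gtrsim\log^2(nT)$ and constant accuracy, the worst-case cost on convex runs is $\min\{n,T\}$ passes up to a factor $O(\log^4(nT))$. The lower bound covers all adaptive randomized algorithms that use losses, gradients and Hessian–vector products, including those that retrain (Theorem VI.1, Corollary VI.2).

## II. Related Work

### A. Data Influence and Approximate Cross-Validation

At a minimizer, removing a sample's own curvature gives the Newton-step approximation, whose accuracy is analyzed in [8], [9]. RandALO [10] accelerates the corresponding risk estimate by randomized diagonal estimation. Along a trajectory, the ACC-SGD-IE recursion coincides with the SGD version of iterative approximate cross-validation, due to Luo, Ren and Barber [5]. Both [1] and [5] maintain a separate state for each sample.

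Patil et al. [11] give an exact LOO shortcut for full-batch least squares. Tan and Bellec [12] estimate the risk of SGD iterates under Gaussian designs, using one memory kernel common to all samples. Our algorithm allows arbitrary data and Hessians of any rank, where the kernels differ between samples.

Gunn [6] sketches general nonlinear training algorithms. He obtains additive error $\varepsilon$ per deletion with overhead $\widetilde O(\varepsilon^{-2})$, assuming that the Taylor coefficients in the sample weights decay in Frobenius norm. We treat the linearized recursion, assume no such decay, and also bound the error summed over all samples. Chen et al. [7] share derivative computations across queries, whereas we share finite deletions across samples.

### B. Sketching and Query Lower Bounds

Our algorithm combines random-sign diagonal estimation [13] with the dyadic splitting used for Volterra sums [14]. An energy inequality and a selection step then make the estimate accurate for every sample. The proof for logistic regression uses the LOO independence argument of El Karoui et al. [16].

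Martens et al. [17] relate exact Hessian diagonals to matrix multiplication. We know of no earlier unconditional oracle separation between infinitesimal and finite-deletion influence in convex SGD. Our construction borrows two devices from physics: dragging a vector by slowly turning projections [18], and interaction-free measurement [19]. Its analysis uses rotational invariance, as is standard in matrix–vector lower bounds (see, e.g., [21]). It also adapts the coupling and meet-in-the-middle argument of Lampe et al. [20] from permutations to orthogonal matrices.

## III. Preliminaries

### A. SGD and SGD-Influence

Sample $k\in\{1,\dots,n\}$ has a twice continuously differentiable loss $\ell_k$ on $\mathbb R^p$. Each of the epochs $0,\dots,T-1$ partitions the samples into batches of size $M$, in an arbitrary recorded order. We take $n,T\ge2$. There are $N=Tn/M$ updates
$$\theta^{i+1}=\theta^i-\frac{\alpha^i}{M}\sum_{k\in Z^i}\nabla\ell_k(\theta^i),\qquad \alpha^i\ge 0.$$
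As in [1], the deletion run $\theta_k^i$ omits the term of sample $k$ and changes nothing else. The true displacement is $\Delta_k^i=\theta_k^i-\theta^i$.

### B. The Two Estimators

For $k\in Z^i$, put
$$\Gamma_{k,i}=\frac{\alpha^i}{M}\nabla\ell_k(\theta^i),\qquad C_{k,i}=\frac{\alpha^i}{M}\nabla^2\ell_k(\theta^i).$$
Both are zero for $k\notin Z^i$. Let $U_i=I-\sum_kC_{k,i}$ and $V_i^k=U_i+C_{k,i}$. SGD-IE and ACC-SGD-IE start from zero and follow, respectively,
$$\widehat\Delta_k^{i+1}=U_i\widehat\Delta_k^i+\Gamma_{k,i},\qquad \widetilde\Delta_k^{i+1}=V_i^k\widetilde\Delta_k^i+\Gamma_{k,i}.\tag{1}$$
For quadratic losses, $\widetilde\Delta_k^i=\Delta_k^i$. We measure errors against the peak displacement
$$D_k=\max_i\|\widetilde\Delta_k^i\|.$$

Write $\Phi_{j,i}=U_{j-1}\cdots U_i$ and $\Phi^k_{j,i}=V^k_{j-1}\cdots V^k_i$, with empty products equal to $I$. A *query* is a vector $v$, such as a validation gradient, and the *score* of sample $k$ is $\langle v,\widetilde\Delta_k^N\rangle$. The backward pass computes $u_i=\Phi_{N,i+1}^\top v$ and returns, for all $k$ at once,
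$$\langle v,\widehat\Delta_k^N\rangle=\sum_i\langle u_i,\Gamma_{k,i}\rangle.\tag{2}$$

### C. Cost Model and Stability

A *call* returns $\ell_k(\theta)$, $\nabla\ell_k(\theta)$ and $\nabla^2\ell_k(\theta)u$ for chosen $k,\theta,u$. A *pass* is a budget of $nT$ calls. Our algorithms use $O(nTp)$ further arithmetic operations per pass.

A run is *convex* if $C_{k,i}\succeq0$ and $\sum_kC_{k,i}\preceq I$ for all $k,i$. The upper bounds hold under a more general condition. Write $\|x\|_S^2=x^\top Sx$.

**Assumption 1.** There are known numbers $\kappa,\tau\ge1$ and matrices $S_{k,i}\succeq0$, zero unless $k\in Z^i$ and applicable with $O(1)$ calls, with the following properties.

1. $-S_{k,i}\preceq C_{k,i}\preceq S_{k,i}$, and $\|S_{k,i}\|\le a_t$ throughout epoch $t$, where $\sum_ta_t\le\tau$.
2. $\|\Phi_{j,i}\|\le\kappa$ and $\|\Phi^k_{j,i}\|\le\kappa$ for all $i\le j$ and all $k$.
3. For all $j$ and $x$,
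$$\sum_{i\ge j}\sum_k\|\Phi_{i,j}x\|_{S_{k,i}}^2\le\kappa^2\|x\|^2,\qquad \sum_{i}\sum_k\|\Phi_{N,i+1}^\top x\|_{S_{k,i}}^2\le\kappa^2\|x\|^2 .$$

**Lemma III.1.** *Every convex run satisfies Assumption 1 with $S_{k,i}=C_{k,i}$, $\kappa=1$ and $\tau=T$. More generally, suppose that $\nabla^2\ell_k(\theta^i)\succeq-\mu I$ with $\mu\ge0$, and that $\sum_kC_{k,i}\preceq I$. Then the assumption holds with $S_{k,i}=C_{k,i}+(2\mu\alpha^i/M)I$ for $k\in Z^i$, with $\kappa=\exp(\frac32\mu\sum_i\alpha^i)$, and with any $\tau$ allowed by item 1.*

## IV. Shared Accumulative Estimator

The second recursion in (1) is the first one with $\Gamma_{k,i}$ replaced by $\Gamma_{k,i}+C_{k,i}\widetilde\Delta_k^i$. We estimate this replacement by a *corrected gradient* $\overline\Gamma_{k,i}$ and define
$$\overline\Delta_k^{i+1}=U_i\overline\Delta_k^i+\overline\Gamma_{k,i},\qquad\overline\Delta_k^0=0 .$$
All samples now use the same operators $U_i$, so (2) applies with $\overline\Gamma$ in place of $\Gamma$. The vectors $\overline\Delta_k^i$ are never formed.

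**Splitting the history.** For $1\le t<T$, let $w$ be the largest power of two dividing $t$, and let $b_t$ be the first step of epoch $t$. Let $I_t^-$ be the steps in epochs $t-w,\dots,t-1$. Let $I_t^+$ be the steps in epochs $t,\dots,\min\{t+w,T\}-1$.

Any two distinct epochs are separated by exactly one pair $(I_t^-,I_t^+)$, given by their lowest common ancestor in the binary tree. Each epoch lies in at most $\lambda=\lceil\log_2T\rceil$ of the sets $I_t^-\cup I_t^+$. Define
$$y_{k,t}=\sum_{i\in I_t^-}\Phi_{b_t,i+1}\overline\Gamma_{k,i}=\overline\Delta_k^{b_t}-\Phi_{b_t,b_{t-w}}\overline\Delta_k^{b_{t-w}}.\tag{3}$$
A sample appears once per epoch. Hence, whenever $k\in Z^i$,
$$\overline\Delta_k^i=\sum_{t:\,i\in I_t^+}\Phi_{i,b_t}y_{k,t}.\tag{4}$$

We also need to know how strongly sample $k$ responds to a vector during $I_t^+$. Define
$$\mathcal E_{k,t}(x)=\sum_{i\in I_t^+}\|\Phi_{i,b_t}x\|^2_{S_{k,i}},\qquad\text{so that}\quad\sum_k\mathcal E_{k,t}(x)\le\kappa^2\|x\|^2.\tag{5}$$

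Three operations each require propagating only one vector. A forward sweep through $I_t^-$ gives any linear combination of the $y_{k,t}$. A backward sweep through $I_t^-$ gives $\langle\xi,y_{k,t}\rangle$ for all $k$. A forward sweep through $I_t^+$ gives $\mathcal E_{k,t}(x)$ for all $k$.

**The algorithm.** Fix a sketch size $R$ and a number of probes $R_0=\Theta(\log(nT/\delta))$, with a sufficiently large constant. Process the epochs in order. At the start of epoch $t\ge1$, do the following.

1. *Normalize.* Let $\nu_{k,t}^2$ be twice the average of $\langle\xi,y_{k,t}\rangle^2$ over $R_0$ standard Gaussian vectors $\xi$. If $\nu_{k,t}=0$, set $\overline y_{k,t}=0$. The other samples form the active set $\mathcal A$. For them, write $y_l^\circ=y_{l,t}/\nu_{l,t}$.

2. *Select.* Estimate $q_k=\sum_{l\in\mathcal A}\mathcal E_{k,t}(y_l^\circ)$ by averaging $\mathcal E_{k,t}(\sum_{l\in\mathcal A}\xi_ly_l^\circ)$ over $R_0$ fresh standard Gaussian vectors. Select the $\lceil|\mathcal A|/2\rceil$ active samples with the smallest estimates.

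3. *Sketch.* Draw fresh independent signs $\sigma_{l,m}$ and compute $Y_m=\sum_{l\in\mathcal A}\sigma_{l,m}y_l^\circ$ for $m\le R$. For each selected $k$, define
$$\overline y_{k,t}=\frac{\nu_{k,t}}R\sum_{m\le R}\sigma_{k,m}Y_m.$$
Remove the selected samples from $\mathcal A$. Return to step 2 unless $\mathcal A$ is empty.

The corrected gradients are
$$\boxed{\ \overline\Gamma_{k,i}=\Gamma_{k,i}+C_{k,i}\sum_{t:\,i\in I_t^+}\Phi_{i,b_t}\overline y_{k,t}.\ }\tag{6}$$
To evaluate (6), we propagate only the shared vectors $Y_m$ through $I_t^+$. Sample $k$ combines them with its own signs when it appears.

## V. Error Analysis and Comparison

### A. Sources and Propagation of Estimation Error

Put $e_{k,t}=\overline y_{k,t}-y_{k,t}$. By (4) and (6), $\overline\Delta_k$ obeys the ACC-SGD-IE recursion with an additional forcing term. Therefore
$$\overline\Delta_k^j-\widetilde\Delta_k^j=\sum_t\ \sum_{i\in I_t^+,\ i<j}\Phi^k_{j,i+1}C_{k,i}\Phi_{i,b_t}e_{k,t}.\tag{7}$$
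The vector $e_{k,t}$ contains noise from all other active samples, so its norm can grow like $\sqrt n$. Only the part seen by the matrices $C_{k,i}$ enters (7). Inequality (5) bounds this part on average over $k$, and the selection step turns the average into a bound for each $k$.

### B. Error Bounds

Samples with $D_k=0$ have zero error and are omitted from the sums below.

**Theorem V.1 (Shared correction).** *Let Assumption 1 hold, let $0<\varepsilon,\delta<1$, and set*
$$R=\big\lceil1024\,\kappa^6\tau\lambda\,\varepsilon^{-2}\ln(6nN/\delta)\big\rceil.$$
*The algorithm uses $O(\kappa^6\tau\varepsilon^{-2}\log^4(nT/\delta))$ passes. For any fixed $v$, with probability at least $1-\delta$, both of the following hold:*

*(a) $\|\overline\Delta_k^i-\widetilde\Delta_k^i\|\le\varepsilon D_k$ for all $k$ and $i$;*

*(b) $\displaystyle\sum_k\langle v,\overline\Delta_k^N-\widetilde\Delta_k^N\rangle^2/D_k^2\le4\kappa^2\tau\varepsilon^2\|v\|^2$.*

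*On a convex run, the number of passes is $O(T\varepsilon^{-2}\log^4(nT/\delta))$.*

For comparison, we record a bound for the uncorrected estimator.

**Proposition V.2 (One query).** *Under Assumption 1,*
$$\sum_k\langle v,\widehat\Delta_k^N-\widetilde\Delta_k^N\rangle^2/D_k^2\le\kappa^2\tau\|v\|^2.$$
*For a given $v$ and $0<\varepsilon<1$, a deterministic algorithm finds every score to within $\varepsilon\|v\|D_k$ in $O(\min\{n,\kappa^2\tau/\varepsilon^2\})$ passes.*

**Interpretation.** Part (a) covers all queries simultaneously, including queries chosen after the corrected gradients are known. Part (b) matters for ranking in high dimension, where a typical score can be as small as $\|v\|D_k/\sqrt n$. On a convex run, it bounds the root-mean-square normalized error by $2\varepsilon\sqrt{T/n}\,\|v\|$. Thus $\widetilde O(T^2/\varepsilon^2)$ passes give root-mean-square error $\varepsilon\|v\|/\sqrt n$, which the algorithm of Proposition V.2 does not guarantee. Both results concern only the recursions (1), so they also hold with Gauss–Newton matrices in place of Hessians.

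### C. Comparison with Retraining

For least squares, $\widetilde\Delta_k=\Delta_k$, so Theorem V.1 already describes retraining. For other losses a Taylor error remains. The next result controls it for a class containing logistic regression, without regularization.

**Theorem V.3 (Generalized linear models).** *Let $\ell_k(\theta)=\varphi_k(x_k^\top\theta)$, where $|\varphi_k'|\le1$ and $|\varphi_k'''|\le\varphi_k''\le1$. Suppose the pairs $(x_k,\varphi_k)$ are independent, $\|x_k\|=1$, and*
$$\Pr(|\langle x_k,u\rangle|>s)\le2e^{-rs^2/2}\quad\text{for all unit }u\text{ and all }s>0 .$$
*Fix the initialization, schedule and step sizes in advance. Put $\gamma=\sqrt{2\ln(2n^2T^2/\delta)/r}$ and assume $\gamma T^2\le1/16$. With probability at least $1-\delta$, the following holds: if $\frac{\alpha^i}M\sum_{k\in Z^i}x_kx_k^\top\preceq I$ for all $i$, then*
$$\|\widetilde\Delta_k^i-\Delta_k^i\|\le14\gamma T^2D_k\qquad\text{for all }k,i .$$

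**Interpretation.** Features uniform on the sphere have $r=p$, and the labels may depend on the features in any way. With probability $1-2\delta$, Theorems V.1 and V.3 together represent all true LOO displacements to error $(\varepsilon+14\gamma T^2)D_k$. This takes $\widetilde O(npT^2/\varepsilon^2)$ operations, compared with $\Theta(n^2pT)$ for direct ACC-SGD-IE. Each $\overline\Gamma_{k,i}$ is a multiple of $x_k$, so the representation consists of $nT$ scalars.

## VI. Computational Cost

We now show that the linear dependence on the number of epochs cannot be removed.

**Theorem VI.1 (Lower bound).** *There are absolute constants $c_1,c_2>0$ with the following property. Let $n\ge3$ and $T\ge c_1\log^2(nT)$, and fix any batch size $M$ dividing $n$ and any schedule. Consider a randomized algorithm that is given the recorded trajectory and a unit query $v$, and may make adaptive calls at arbitrary points. Suppose that on every convex run of dimension at most $(nT)^{13}$ it outputs numbers $\hat s_1,\dots,\hat s_n$ with*
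$$\Pr\big(|\hat s_k-\langle v,\widetilde\Delta_k^N\rangle|\le D_k/10\big)\ge2/3\quad\text{for each }k .$$
*Then its worst-case number of calls is at least*
$$c_2\,nT\cdot\frac{\min\{n,T\}}{\log^4(nT)} .$$
*The same holds with the true displacement $\Delta_k^N$ in place of $\widetilde\Delta_k^N$. In the hard instances, the losses are infinitely differentiable, and they are convex and $1$-smooth on a convex set containing the original run and all deletion runs used in the proof.*

Combining this with Lemma III.1 and Proposition V.2 gives the cost of the correction.

**Corollary VI.2.** *Fix $0<\varepsilon\le1/10$, and let $n\ge3$ and $T\ge c_1\log^2(nT)$. On convex runs, the worst-case cost of finding all scores of a unit query to within $\varepsilon D_k$ is at most $O(\min\{n,T\})$ passes and at least $\Omega(\min\{n,T\}/\log^4(nT))$ passes.*

**Interpretation.** The derivative costs one pass for any number of epochs. Finite deletion costs about $\min\{n,T\}$ passes in the worst case. In particular, for $T\ge n$ the sample-by-sample computation of [1], [5] is optimal up to logarithmic factors.

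The construction shows where $T$ comes from. In $\widetilde O(K)$ epochs, $K$ samples can form a switch, in which deleting sample $k$ applies its own rotation to a shared part of the model. We alternate logarithmically many switches with hidden rotations that take almost a pass to evaluate. The $K$ deletions then send unrelated vectors through the hidden rotations, and an algorithm must pay for each of them.

## VII. Limitations and Discussion

Errors are measured against the peak displacement $D_k$, which can exceed the final displacement. Outside quadratic losses and the setting of Theorem V.3, our upper bounds approximate ACC-SGD-IE, and its Taylor error [1] must be added. For non-convex runs, the value of $\kappa$ in Lemma III.1 is exponential in the accumulated negative curvature and can be prohibitive. For general models, the algorithm as stated stores $nT$ vectors. We have not evaluated it experimentally.

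The lower bound is asymptotic and has large constants. Its instances have Hessians that change along the run, so it does not cover least squares. It also leaves the optimal dependence on $\varepsilon$ open.

## VIII. Conclusions and Future Work

On convex runs, cross-epoch correction is compatible with a shared backward pass. Preparing the corrected gradients takes a number of passes that is nearly linear in $T$ and polylogarithmic in $n$. At constant accuracy and for $\log^2(nT)\lesssim T\le n$, this is optimal up to logarithmic factors. Natural next questions are whether quadratic losses admit a smaller power of $T$, and whether Assumption 1 holds with moderate $\kappa$ in neural-network training.

## Appendix

- Appendix A proves Lemma III.1, Proposition V.2 and Theorem V.1.
- Appendix B proves Theorem V.3.
- Appendix C proves a query lower bound for products of hidden rotations.
- Appendix D realizes these products as deletion runs and proves Theorem VI.1.

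Symbols introduced in Appendices A and B are local to them. Appendices C and D share their notation.

### A. Analysis of the Shared Estimator

Item 1 of Assumption 1 gives
$$|\langle u,C_{k,i}x\rangle|\le\|u\|_{S_{k,i}}\|x\|_{S_{k,i}},\qquad\|C_{k,i}x\|\le\sqrt{a_t}\,\|x\|_{S_{k,i}}\quad(i\text{ in epoch }t).\tag{8}$$

**Proof of Lemma III.1.** Put $m=\mu\alpha^i$. Each eigenvalue $z$ of $I-U_i$ lies in $[-m,1]$, so
$$z+2m+(1-z)^2=1+2m+z^2-z\le1+3m+m^2\le e^{3m}.$$
Since $\sum_kS_{k,i}=I-U_i+2mI$, this says that
$$\sum_k\|x\|^2_{S_{k,i}}+\|U_ix\|^2\le e^{3m}\|x\|^2.$$
Iterating forward and backward in $i$ gives item 3 and the bound on $\Phi$. Also $-mI\preceq V_i^k\preceq(1+m)I$, which bounds $\Phi^k$. On a convex run the same argument applies with $m=0$, and $\|C_{k,i}\|\le1$ allows $\tau=T$. ∎

**Proof of Proposition V.2.** Let $\beta_k^2=\sum_i\|u_i\|^2_{S_{k,i}}$. Item 3 gives $\sum_k\beta_k^2\le\kappa^2\|v\|^2$. By (1), (8) and Cauchy–Schwarz,
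$$|\langle v,\widetilde\Delta_k^N-\widehat\Delta_k^N\rangle|=\Big|\sum_i\langle u_i,C_{k,i}\widetilde\Delta_k^i\rangle\Big|\le\sqrt\tau\,\beta_kD_k .$$
This proves the first claim. The backward pass also computes every $\beta_k$. At most $\kappa^2\tau/\varepsilon^2$ samples have $\sqrt\tau\beta_k>\varepsilon\|v\|$. Run ACC-SGD-IE for these, and use SGD-IE for the rest. ∎

We need a form of Pinelis's inequality [15].

**Lemma A.1.** *Let $X=\sum_j\sigma_jc_j$ be a finite sum in a Euclidean space. Suppose that, given the past, $c_j$ is determined and $\sigma_j$ is a fair sign. Then*
$$\Pr\Big(\|X\|\ge s,\ \sum_j\|c_j\|^2\le b^2\Big)\le2e^{-s^2/(2b^2)}.$$

*Proof.* The function $z\mapsto\cosh\sqrt z$ is convex. Hence, for given norms, the average of $\cosh\|x\pm c\|$ is largest when $x$ and $c$ are parallel. It is therefore at most $\cosh\|x\|\cosh\|c\|\le e^{\|c\|^2/2}\cosh\|x\|$. So $\cosh(\eta\|X\|)\exp(-\frac{\eta^2}2\sum_j\|c_j\|^2)$, taken along partial sums, is a supermartingale. Apply Markov's inequality with $\eta=s/b^2$. ∎

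**Proof of Theorem V.1.**

*Step 1: Count the passes.* Each $t$ needs at most $1+\log_2n$ selection rounds. It therefore needs $O((R+R_0)\log n)$ sweeps through $I_t^-\cup I_t^+$. Each epoch lies in at most $\lambda$ of these sets, so the total is $O(R\lambda\log n)$ passes.

*Step 2: Control the probes.* Each probe average is a mean of $R_0$ independent copies of a positive semidefinite Gaussian quadratic form. By Bernstein's inequality, it is within a factor two of its expectation except with probability $2e^{-\Omega(R_0)}$. There are $O(nT)$ such averages. So the event $\mathcal G$ that all are this accurate has probability at least $1-\delta/3$.

On $\mathcal G$ we have $\|y_{k,t}\|\le\nu_{k,t}\le2\|y_{k,t}\|$. Then (5) gives $\sum_kq_k\le\kappa^2|\mathcal A|$ in every round, and the estimates sum to at most $2\kappa^2|\mathcal A|$. At least $|\mathcal A|/2$ estimates are as large as any selected one. Every selected sample thus has estimate at most $4\kappa^2$, and
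$$q_k\le8\kappa^2.\tag{9}$$

*Step 3: Bound the displacement error.* Fix $k$. If $D_k=0$, all $\Gamma_{k,i}$ vanish, and so do all $\overline\Gamma_{k,i}$. Assume $D_k>0$. If $\nu_{k,t}=0$, then almost surely $e_{k,t}=0$. Otherwise, in the round that selects $k$,
$$e_{k,t}=\frac{\nu_{k,t}}R\sum_{m\le R}\ \sum_{l\in\mathcal A\setminus\{k\}}\sigma_{k,m}\sigma_{l,m}\,y_l^\circ .$$
Condition on the earlier epochs and on all probes at $t$. These determine the active sets, and the products $\sigma_{k,m}\sigma_{l,m}$ are independent fair signs. So (7) has the form required by Lemma A.1, with coefficients
$$c_{t,m,l}=\frac{\nu_{k,t}}R\sum_{i\in I_t^+,\,i<j}\Phi^k_{j,i+1}C_{k,i}\Phi_{i,b_t}y_l^\circ .$$

Let $\tau_t$ be the sum of $a_s$ over the epochs $s$ of $I_t^+$, so that $\sum_t\tau_t\le\lambda\tau$. By (8) and Cauchy–Schwarz,
$$\|c_{t,m,l}\|^2\le R^{-2}\nu_{k,t}^2\,\kappa^2\tau_t\,\mathcal E_{k,t}(y_l^\circ).$$
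Suppose that $\mathcal G$ holds and that (a) holds for $k$ at all steps before $j$. Only indices $t$ with $b_t<j$ contribute. For these, (3) gives $\|y_{k,t}\|\le4\kappa D_k$, hence $\nu_{k,t}\le8\kappa D_k$. Using (9),
$$\sum_{t,m,l}\|c_{t,m,l}\|^2\le512\,\kappa^6\lambda\tau D_k^2/R .$$
By Lemma A.1, the probability that $\mathcal G$ holds and (a) first fails for $k$ at step $j$ is at most $\delta/(3nN)$. A union bound over $k$ and $j$ shows that $\mathcal G$ and (a) hold together with probability at least $1-2\delta/3$.

*Step 4: Bound the score error.* Take $j=N$. Put $u_i^k=(\Phi^k_{N,i+1})^\top v$ and $\widetilde\beta_k^2=\sum_i\|u_i^k\|^2_{S_{k,i}}$. By (8),
$$\langle v,c_{t,m,l}\rangle^2\le R^{-2}\nu_{k,t}^2\,\mathcal E_{k,t}(y_l^\circ)\sum_{i\in I_t^+}\|u_i^k\|^2_{S_{k,i}} .$$
Under $\mathcal G$ and (a), these squares sum to at most $512\kappa^4\lambda\widetilde\beta_k^2D_k^2/R$. By Lemma A.1, outside a further event of probability $\delta/3$,
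$$|\langle v,\overline\Delta_k^N-\widetilde\Delta_k^N\rangle|\le\frac{\varepsilon\widetilde\beta_kD_k}{\kappa\sqrt\tau}\quad\text{for all }k.$$

The identity $\Phi^k_{N,j}-\Phi_{N,j}=\sum_{i\ge j}\Phi_{N,i+1}C_{k,i}\Phi^k_{i,j}$ and (8) give $\|u_i^k-u_i\|\le\kappa\sqrt\tau\beta_k$ for all $i$. Hence $\widetilde\beta_k\le(1+\kappa\tau)\beta_k\le2\kappa\tau\beta_k$. Part (b) now follows from $\sum_k\beta_k^2\le\kappa^2\|v\|^2$. ∎

### B. Taylor Error for Generalized Linear Models

**Lemma B.1.** *If $\|P_i\|\le1$ and $z^{i+1}=(I-P_iP_i^\top)z^i+P_if_i$, then*
$$\|z^m\|^2+\sum_{i<m}\|P_i^\top z^i\|^2\le\|z^0\|^2+\sum_{i<m}\|f_i\|^2 .$$

*Proof.* With $o=P_i^\top z^i$,
$$\|z^{i+1}\|^2\le\|z^i\|^2+2\langle o,f_i-o\rangle+\|f_i-o\|^2=\|z^i\|^2+\|f_i\|^2-\|o\|^2.$$
Sum over $i$. ∎

**Proof of Theorem V.3.**

*Step 1: Use the independence of the deletion run.* Fix $k$. For $j\in Z^i\setminus\{k\}$, put
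$$\omega_{ij}=\frac{\alpha^i}M\varphi_j''(x_j^\top\theta_k^i),\qquad h_{ij}=x_j^\top\Delta_k^i.$$
Let $P_i$ have columns $\sqrt{\omega_{ij}}\,x_j$. Let $\Psi_{i,i'}$ be the ordered product of the matrices $I-P_mP_m^\top$ over $i'\le m<i$. These matrices do not depend on sample $k$.

Take a union bound over the at most $(nT)^2$ pairs of occurrences. With probability $1-\delta$,
$$|x_j^\top\Psi_{i,i'+1}x_k|\le\gamma\|\Psi_{i,i'+1}\|$$
for all $i'<i$, all $k\in Z^{i'}$ and all $j\in Z^i\setminus\{k\}$. Assume this event and the step-size condition. Then $\|P_i\|\le1$, $\|\Psi_{i,i'}\|\le1$ and $\alpha^i/M\le1$. The quantity $G=\sum_i\|\Gamma_{k,i}\|$ satisfies $G\le T$, and (1) gives $G\le2TD_k$.

*Step 2: Expand around the deletion run.* For $|h|\le1$, the condition $|\varphi'''|\le\varphi''$ implies
$$\varphi''(s+h)\le e\,\varphi''(s),\qquad|\varphi'(s+h)-\varphi'(s)-\varphi''(s)h|\le\varphi''(s)h^2.\tag{10}$$
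So at every step where all $|h_{ij}|\le1$,
$$\Delta_k^{i+1}=(I-P_iP_i^\top)\Delta_k^i+\Gamma_{k,i}+P_if_i,\qquad|f_{ij}|\le\sqrt{\omega_{ij}}\,h_{ij}^2 .$$
Write $\Delta_k^i=y^i+z^i$, where $y^i=\sum_{i'<i}\Psi_{i,i'+1}\Gamma_{k,i'}$. Each $\Gamma_{k,i'}$ is a multiple of $x_k$, so $|x_j^\top y^i|\le\gamma G$ for $j\in Z^i\setminus\{k\}$. Lemma B.1, applied to each summand, and the triangle inequality give $\sum_i\|P_i^\top y^i\|^2\le G^2$.

Let $F_m^2=\sum_{i<m}\sum_j\omega_{ij}h_{ij}^4$. We show by induction on $m$ that $F_m\le4\gamma G^2$ and that $|h_{ij}|\le1$ for $i<m$. Note that $4\gamma G^2\le\frac14$.

Assume the claim for $m$. Lemma B.1 gives $\|z^i\|\le F_m$ for $i\le m$, and $\sum_{i\le m}\|P_i^\top z^i\|^2\le F_m^2$. Hence $|h_{mj}|\le\gamma G+F_m\le1$. Since $h_{ij}^2\le2(x_j^\top y^i)^2+2(x_j^\top z^i)^2$,
$$F_{m+1}\le2\gamma G\cdot G+2F_m\cdot F_m\le4\gamma G^2 .$$

*Step 3: Expand around the recorded run.* Apply (10) at $\theta^i$ instead. Then $\Delta_k^i-\widetilde\Delta_k^i$ satisfies the recursion of Lemma B.1, starts from zero, and has weights at most $e\,\omega_{ij}$. Its norm is therefore at most
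$$\sqrt e\,F_N\le4\sqrt e\,\gamma\cdot T\cdot2TD_k\le14\gamma T^2D_k.\qquad∎$$

### C. Products of Hidden Rotations

Let $X$ be a large integer, and let $1\le K,L\le X$. Put $d=X^{10}$ and $J=\lceil20\log_2X\rceil$. All $o(1)$ terms are uniform as $X\to\infty$.

Split $\mathbb R^{dL}$ into $L$ blocks of dimension $d$, with projections $\Pi_b$, and fix a unit vector $g$. A *block subspace* is a direct sum of subspaces of the blocks. We write $P_E$ for the projection onto a subspace $E$.

An instance has public matrices $W_{k,j}\in O(dL)$ for $k\le K$ and $j<2J$. It also has hidden matrices $B_j=\bigoplus_bB_{j,b}$ for $j\le2J$, with $B_{j,b}\in O(d)$. A *block query* returns $B_{j,b}x$ or $B_{j,b}^\top x$. The goal is to estimate
$$s_k=g^\top B_{2J}W_{k,2J-1}B_{2J-1}\cdots W_{k,1}B_1\,g,\qquad k\le K .$$

**Proposition C.1.** *Let $X$ be sufficiently large. Suppose that, on every instance and for each $k$, an algorithm estimates $s_k$ to within $0.35$ with probability at least $2/3$. Then it makes more than $10^{-6}KL$ block queries in the worst case.*

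Suppose instead that it makes at most $q\le10^{-6}KL$ queries. Let $\mathbb P$ be the law under which all $W_{k,j}$ and $B_{j,b}$ are independent Haar matrices. The *transcript* consists of the public matrices, the algorithm's coins, and its queries and answers.

The transcript determines $B_{j,b}$ on the span $E_{j,b}$ of its forward queries and its transposed answers. Put $F_{j,b}=B_{j,b}E_{j,b}$. Given the transcript, the restrictions $B_{j,b}:E_{j,b}^\perp\to F_{j,b}^\perp$ are independent Haar isometries. This follows by induction on the queries, because revealing one image or preimage of a Haar isometry leaves a Haar isometry between the complements. Put $E_j=\bigoplus_bE_{j,b}$ and $F_j=\bigoplus_bF_{j,b}$, so that $\sum_j\dim E_j\le q$.

We use standard facts about a uniform unit vector $\xi$ in dimension $d'$. For a unit vector $u$,
$$\Pr(\langle\xi,u\rangle>s)\le e^{-d's^2/2},\qquad \mathbb E\langle\xi,u\rangle^2\le1/d'.$$
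For symmetric $Q$ with $\|Q\|\le1$, $\operatorname{Var}(\xi^\top Q\xi)\le2/d'$. Also, any subset of the unit ball of an $m$-dimensional normed space contains an $\eta$-net of size at most $(1+2/\eta)^m$.

Call $W$ *balanced* if $|d^{-1}\operatorname{tr}(\Pi_bW\Pi_{b'}W^\top)-1/L|\le X^{-2}$ for all $b,b'$. Call $k$ *untracked* if, for all $j<2J$, the matrix $W_{k,j}$ is balanced and
$$\|P_{E_{j+1}}W_{k,j}P_{F_j}\|\le1/4 .$$
This property is determined by the transcript.

**Lemma C.2 (Few targets can be tracked).** *With $\mathbb P$-probability $1-o(1)$, all but $K/100$ of the indices are untracked.*

*Proof. Step 1: Balance.* The normalized trace is an average of terms $\|\Pi_b\xi\|^2$ over columns $\xi$ of $W$. It has mean $1/L$ and variance at most $2/d$. By Chebyshev's inequality and a union bound, all the matrices are balanced except with probability $2JKL^2\cdot2X^4/d=o(1)$.

*Step 2: A fixed pair of subspaces.* Let $E,F$ be block subspaces whose dimensions sum to $q'$, where $1\le q'\le X^2$. Using $\frac14$-nets of their unit spheres, a Haar matrix $W$ satisfies
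$$\Pr(\|P_EWP_F\|>1/8)\le9^{q'}e^{-dL/512}\le e^{-dL/600}.$$

*Step 3: All pairs.* There are at most $(2L)^{q'}$ ways to distribute the dimensions among the blocks of $E$ and $F$. In each block, take a $\frac1{16}$-net of the orthonormal bases in operator norm. This gives at most $(2L\cdot33^d)^{q'}\le e^{4dq'}$ pairs. Replacing $(E,F)$ by a nearby net pair changes $\|P_EWP_F\|$ by at most $\frac18$.

Fix $j$ and let $m=\lceil5000q'/L\rceil$. The matrices $W_{k,j}$ are independent over $k$. So the probability that some net pair has norm above $\frac18$ for $m$ values of $k$ is at most
$$e^{4dq'}K^me^{-mdL/600}\le e^{-dL/2000}.$$
Take a union bound over $j$ and $q'$. With probability $1-o(1)$, every pair, however it was chosen, has norm above $\frac14$ for at most $5000q'/L$ indices.

Apply this to the pairs $(E_{j+1},F_j)$ and sum over $j$. At most $10^4q/L\le K/100$ indices fail. ∎

Now split the product in the middle. We have $s_k=\langle z,W_{k,J}\,y\rangle$, where
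$$y=B_JW_{k,J-1}\cdots W_{k,1}B_1g,\qquad z=B_{J+1}^\top W_{k,J+1}^\top\cdots W_{k,2J-1}^\top B_{2J}^\top g .$$
Given the transcript, $y$ and $z$ are independent.

**Lemma C.3 (An untracked product forgets its input).** *Fix a transcript in which $k$ is untracked. The conditional law of $y$ can be coupled with a uniform unit vector $y'$ so that $\|y-y'\|\le X^{-18}$ with probability $1-o(1)$. The same holds for $z$.*

*Proof.* Transposition exchanges the roles of $E$ and $F$ and preserves the definition of untracked. So it suffices to treat $y$.

*Step 1: Construct the coupling.* For each $j$, let $\Xi_j$ be a $dL\times L$ matrix whose $b$-th column is a uniform unit vector in the part of block $b$ orthogonal to $F_{j,b}$. All columns are independent. For a fixed unit vector $x$, the vector $B_jx$ has the law of $f+\Xi_jr$, where
$$f=B_jP_{E_j}x\in F_j,\qquad r_b=\|(\Pi_b-P_{E_{j,b}})x\|,\qquad\|f\|^2+\|r\|^2=1 .$$
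Run the product twice with the same matrices $\Xi_j$, once from $g$ and once from an independent uniform vector. The second copy stays uniform, because it has the law of a uniform vector multiplied by an independent orthogonal matrix. Denote the two states after layer $j$ by $(f_j,r_j)$ and $(f'_j,r'_j)$.

Fix $j<J$, and abbreviate $W=W_{k,j}$, $\Xi=\Xi_j$ and $Q_b=W^\top(\Pi_b-P_{E_{j+1,b}})W$. Each copy satisfies
$$f_{j+1}=B_{j+1}P_{E_{j+1}}W(f_j+\Xi r_j),\tag{11}$$
$$r_{j+1,b}^2=f_j^\top Q_bf_j+\frac{1-\|f_j\|^2}L+2f_j^\top Q_b\Xi r_j+r_j^\top\Big(\Xi^\top Q_b\Xi-\frac IL\Big)r_j .\tag{12}$$

*Step 2: Identify a typical event.* Let $\zeta=1/(50L)$. We claim that, with probability $1-o(1)$, for all $j<J$ and all $b$,
$$\|P_{E_{j+1}}W\Xi\|\le\zeta,\qquad\|P_{F_j}Q_b\Xi\|\le\zeta,\qquad\|\Xi^\top Q_b\Xi-I/L\|\le\zeta .\tag{13}$$
Each column of $\Xi$ is uniform in dimension at least $d-q\ge d/2$. So the first two matrices have expected squared Frobenius norm at most $2Lq/d\le2X^{-7}$.

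The entries of $\Xi^\top Q_b\Xi$ have variance at most $4/d$, and its off-diagonal entries have mean zero. By balance, its diagonal entries have mean $1/L+O(X^{-2}+q/d)$. Since $\zeta\ge1/(50X)$, Markov's inequality shows that each bound in (13) fails with probability $O(X^{-5})$. There are $O(JL)$ bounds, which proves the claim.

*Step 3: Contract the distance.* Assume (13). By (11), both $\|f_j\|$ and $\|f_j'\|$ are at most $\frac14+\zeta\le\frac12$ for $j\ge2$. For such $j$, (12) gives, in both copies,
$$r_{j+1,b}^2\ge\frac3{4L}-2\zeta\ge\frac1{2L}.$$

Put $\delta_j=\|f_j-f_j'\|$ and $\rho_j=\|r_j-r_j'\|$. Between the two copies, the four terms of (12) differ by at most $\delta_j$, $\delta_j$, $2\zeta\delta_j+\zeta\rho_j$ and $2\zeta\rho_j$, respectively. Divide their sum by $r_{j+1,b}+r'_{j+1,b}\ge L^{-1/2}$, and take the Euclidean norm over $b$. Together with (11), this gives
$$\rho_{j+1}\le3L(\delta_j+\zeta\rho_j),\qquad\delta_{j+1}\le\tfrac14\delta_j+\zeta\rho_j .$$
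Hence $\delta_j+\rho_j/(12L)$ at least halves at each step. It is at most $2$ at $j=2$. Therefore
$$\|y-y'\|\le\delta_J+\rho_J\le96L\,2^{-J}\le X^{-18}.\qquad∎$$

**Proof of Proposition C.1.**

*Step 1: Plant a large score.* By Lemma C.2, some fixed $k$ is untracked with probability at least $0.99-o(1)$. Under $\mathbb P$, the value $s_k$ is distributed as the first coordinate $\xi_1$ of a uniform unit vector in $\mathbb R^{dL}$. In particular, $\mathbb P(s_k>0.1)=o(1)$.

Put $\beta=100dL$ and $\omega(s)=e^{\beta s}/\mathbb Ee^{\beta\xi_1}$. Let $\mathbb P_k$ have density $\omega(s_k)$ with respect to $\mathbb P$. A $\frac14$-net of the sphere shows that $\Pr(\xi_1\ge0.95)\ge9^{-dL}$. Thus
$$\mathbb P_k(s_k<0.9)\le e^{-0.05\beta}9^{dL}=o(1).$$

*Step 2: Compare transcripts.* The likelihood ratio of a transcript is the conditional $\mathbb P$-expectation of $\omega(\langle z,W_{k,J}y\rangle)$. Suppose $k$ is untracked, and take independent couplings $(y,y')$ and $(z,z')$ from Lemma C.3. Write $\omega'=\omega(\langle z',W_{k,J}y'\rangle)$.

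Since $z'$ is uniform and independent of $(y,y')$, the variable $\omega'$ has mean one given $(y,y')$. Likewise it has mean one given $(z,z')$. So the event that either coupling fails contributes only $o(1)$ to $\mathbb E\omega'=1$. When both succeed,
$$\omega(\langle z,W_{k,J}y\rangle)\ge e^{-2\beta X^{-18}}\omega'.$$
As $\beta\le100X^{11}$, the likelihood ratio is at least $1-o(1)$.

*Step 3: Conclude.* Let $\mathcal R$ be the event that the estimate of $s_k$ is below $\frac12$. Correctness gives $\mathbb P(\mathcal R)\ge\frac23-o(1)$ and $\mathbb P_k(\mathcal R)\le\frac13+o(1)$. Step 2 gives $\mathbb P_k(\mathcal R)\ge\frac23-0.01-o(1)$, a contradiction. ∎

### D. Realizing the Products as Deletion Runs

A *program* acts on a vector $x$ with $\|x\|\le1$ and has at most $T/2$ stages $t=0,1,\dots$. Stage $t$ assigns mutually orthogonal projections $P_{k,t}$, possibly zero, to the samples $k<n$. It replaces $x$ by $(I-\sum_kP_{k,t})x$, where the sum omits the deleted sample, if there is one.

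**Lemma D.1.** *Let $\alpha^i=M$, and fix any schedule. For every program there are $C^\infty$ losses in the variables $\theta=(s,x)$, with $s\in\mathbb R$, that have the following properties.*

1. *On the set $\{\|x\|\le1\}$, each loss is convex and their sum is $1$-smooth.*
2. *The original run and the deletion runs for $k<n$ stay in this set and execute the program on $x$. The coordinate $s$ does not depend on the projections.*
3. *For $k<n$, we have $\widetilde\Delta_k^i=\Delta_k^i$ and $D_k\le\sqrt5$.*
4. *A call at any point can be answered with two products with a single $P_{k,t}$.*

*Proof. Step 1: Define the losses.* Choose a smooth function $\psi$ that equals $0$ on $[0.9,2.1]$ and $\pi/2$ outside $(0.6,2.4)$. Put
$$\chi=\cos^2\psi,\qquad c_0=\sup\big(4\psi'^2+|\chi''|/2\big),\qquad w=10+c_0nT^2.$$
Start from $s=0$. Sample $n$ serves as a clock:
$$\ell_n=-ws,\qquad\ell_k=\frac{c_0s^2}{2w^2}+\frac12\sum_t\chi\Big(\frac sw-2t\Big)\,x^\top P_{k,t}x\quad(k<n).$$
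The cutoffs have disjoint supports, which gives item 4.

*Step 2: Check convexity.* Let $P$ be a projection and $\|x\|\le1$. In the direction $(w\sigma,\xi)$, the second derivative of $\frac12\chi\,x^\top Px$ is
$$\chi\|P\xi\|^2+2\chi'\sigma\,x^\top P\xi+\tfrac12\chi''\sigma^2\|Px\|^2 .$$
Since $\chi'^2=4\chi(1-\chi)\psi'^2$, the middle term has absolute value at most $\chi(1-\chi)\|P\xi\|^2+4\psi'^2\sigma^2$. So the whole expression lies between $-c_0\sigma^2$ and $\|\xi\|^2+c_0\sigma^2$.

The lower bound shows that $\ell_k$ is convex. Apply the upper bound with $P=\sum_kP_{k,t}$. The second derivative of the total loss is then at most $\|\xi\|^2+nc_0\sigma^2\le\|(w\sigma,\xi)\|^2$. This gives item 1.

*Step 3: Follow the runs.* We show by induction that, after $j$ visits to the clock, $s\ge0$ and $s\in[jw-1,jw]$. Every cutoff is constant on this interval. So a visit to another sample lowers $s$ by $c_0s/w^2\le c_0T/w$, and there are at most $nT$ such visits.

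Stage $t$ is active exactly while $j\in\{2t+1,2t+2\}$. This period contains all of epoch $2t+1$, so every retained sample appears in it. Each update subtracts from $x$ its projections for the retained samples of the batch. These projections are mutually orthogonal, so order and repetition do not matter. This gives item 2.

At each step, the original run and the deletion run have the same value of $j$. The losses are therefore quadratic on the segment between them, and ACC-SGD-IE is exact. The two runs differ by at most $1$ in $s$ and at most $2$ in $x$. This gives item 3. ∎

By item 1, these runs are convex runs. We may also insert public orthogonal maps between the stages at no cost. To do so, conjugate each later projection by the accumulated map, and transform the final query accordingly.

**Proof of Theorem VI.1.** Take $X=nT$, with $d$ and $J$ as in Appendix C. Put
$$n'=\Big\lfloor\frac{n-1}2\Big\rfloor,\qquad h=\Big\lfloor\frac T{2400J^2}\Big\rfloor,\qquad K=\min\{n',h\},\qquad L=n'h .$$
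If $c_1$ is large, then $h\ge1$ and Proposition C.1 applies. Samples $1,\dots,K$ are *targets*, and the next $n'$ samples are *workers*. The vector $x$ has $K+2$ registers, labelled $0,1,\dots,K,*$, each a copy of $\mathbb R^{dL}$. The dimension is $1+(K+2)dL\le X^{13}$. Write $e_a\otimes y$ for the vector $y$ placed in register $a$.

*Step 1: Build a switch controlled by the deletion.* Given public $W_1,\dots,W_K\in O(dL)$, define the skew-symmetric matrices
$$G_k=e_ke_0^\top\otimes W_k-e_0e_k^\top\otimes W_k^\top,\qquad G=\sum_kG_k,\qquad\|G\|=\sqrt K .$$
Let $m_1=240KJ$ and $\eta=\pi/(2m_1)$. A *switch* consists of $m_1$ rounds. Each round applies the public map $e^{\eta G}$, followed by a stage in which each target $k$ has the projection onto register $k$.

In the original run, each round empties registers $1,\dots,K$. If $k$ is deleted, the stage instead applies the projection $\Pi$ onto registers $0,k,*$, and $\Pi G\Pi=G_k$. A skew-symmetric matrix $A$ satisfies $\|e^A-I-A\|\le\|A\|^2/2$. Hence
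$$\|\Pi e^{\eta G}\Pi-e^{\eta G_k}\Pi\|\le\eta^2K.$$
On unit vectors in the range of $\Pi$, the switch therefore agrees with $e^{(\pi/2)G_k}$ up to error $m_1\eta^2K\le3K/m_1$.

The map $e^{(\pi/2)G_k}$ sends $e_0\otimes y$ to $e_k\otimes W_ky$. With all $W_k=-I$, it sends $e_k\otimes y$ to $e_0\otimes y$. So two switches apply $W_k$ to register $0$ in the run that deletes $k$.

*Step 2: Apply a hidden rotation.* Let $m_2=80J$ and $\phi_a=a\pi/(2m_2)$. To apply $B=B_{j,b}$, one worker acts on block $b$ of the registers $(0,*)$ for $m_2$ stages. In the $a$-th of these stages, it has the projection onto
$$\{(-\sin\phi_a\,y,\ \cos\phi_a\,By):y\in\mathbb R^d\}.$$
The orthogonal complement within these two blocks is $\{(\cos\phi_a\,y,\ \sin\phi_a\,By)\}$. So the $m_2$ stages send $(y,0)$ to $(0,\cos^{m_2}(\phi_1)By)$, and $\cos^{m_2}\phi_1\ge1-2/m_2$.

The workers treat $n'$ blocks at a time, so all $L$ blocks take $hm_2$ stages. A public swap of registers $0$ and $*$ then completes the application of $B_j$, with error at most $2/m_2$. A product with a worker's projection takes two block queries. By Lemma D.1, a call takes at most four.

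*Step 3: Assemble the program.* Start from $e_0\otimes g$. Apply a switch with all $W_k=I$, let a worker empty register $0$, and apply a switch with all $W_k=-I$. The original run has $x=0$ from this point on. Its whole trajectory is therefore independent of the hidden matrices. Each target's deletion run is back near $e_0\otimes g$.

Now apply $B_1,W_{k,1},B_2,\dots,W_{k,2J-1},B_{2J}$ using Steps 1 and 2. Let $v$ read the final coordinate along $e_0\otimes g$. The program has $4J$ switches and $2J$ hidden layers, so its number of stages is
$$4Jm_1+1+2Jhm_2\le1121\,hJ^2\le T/2 .$$
All stages are linear contractions, so their errors add. For every target $k$,
$$|\langle v,\Delta_k^N\rangle-s_k|\le4J\cdot\frac{3K}{m_1}+2J\cdot\frac2{m_2}=0.1 .$$

*Step 4: Reduce.* For the targets, $\widetilde\Delta_k^N=\Delta_k^N$ and $D_k/10<0.25$. An algorithm as in the theorem therefore estimates each $s_k$ to within $0.35$ with probability at least $2/3$. Its free inputs depend only on public data, and each of its calls costs at most four block queries. By Proposition C.1, it makes at least
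$$\frac{KL}{4\cdot10^6}=\Omega\Big(\frac{nT\min\{n,T\}}{\log^4(nT)}\Big)$$
calls in the worst case. ∎
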